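# Selection Consistency of Subtle Uprooting: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

This article reexamines the subtle uprooting estimator of Su (2015) for Gaussian linear regression in fixed dimension. The main theorem of that paper asserts that the global minimizer of a smoothed BIC selects the true model for every fixed sharpness parameter $a>0$. The assertion is false, so it cannot be proved at its stated strength. We give a short proof of a sharp replacement. If the true coefficient vector has a zero component and is interior to the compact parameter set, then selection is consistent if and only if $a=a_n$ satisfies $a_n(\log n)^3/n\to\infty$. In the same setting, a fixed $a$ selects the full model with probability tending to one. Su's companion theorem on estimation is proved in full, with its rate improved from $n^{-3/8}$ to $n^{-1/2}$. Both theorems follow from one comparison inequality.

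**Key Words:** BIC; Bridge penalty; Linear regression; Variable selection.

## 1. INTRODUCTION

Consider $n$ iid observations from the linear model
$$
y_i=\mathbf x_i^T\beta_0+\varepsilon_i,\qquad E(\mathbf x_i)=0,\qquad E(\mathbf x_i\mathbf x_i^T)=\Sigma\succ0, \tag{1}
$$
where $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ is independent of $\mathbf x_i$. The dimension $p$, the vector $\beta_0\in\mathbb R^p$, and $\sigma>0$ are fixed. The aim of variable selection is to recover $m_0=\operatorname{supp}(\beta_0)$, the index set of the nonzero coefficients.

The Bayesian information criterion (BIC; Schwarz 1978) charges $\log n$ for each nonzero coefficient. Subtle uprooting (Su 2015) smooths this charge. It writes a coefficient as $\gamma\tanh(a\gamma^2)$ and counts it with weight $\tanh(a\gamma^2)$. The map $\gamma\mapsto\gamma\tanh(a\gamma^2)$ is an increasing bijection of $\mathbb R$, so the relation
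$$
\rho\{\gamma\tanh(a\gamma^2)\}=\tanh(a\gamma^2)
$$
defines a continuous penalty $\rho:\mathbb R\to[0,1)$. The estimator $\tilde\beta$ is a global minimizer, over a fixed compact set $\mathcal B$ containing $\beta_0$, of
$$
Q_n(\beta)=\log\frac{R(\beta)}n+\frac{\log n}{n}\operatorname{pen}(\beta), \tag{2}
$$
where $R(\beta)=\|\mathbf y-\mathbf X\beta\|^2$ and $\operatorname{pen}(\beta)=\sum_j\rho(\beta_j)$. Our $\beta$ and $\gamma$ are Su's $\beta'$ and $\beta$, respectively.

Su (2015, sec. 4) states two theorems for any constant $a>0$. The first gives consistency with $\|\tilde\beta-\beta_0\|=O_p(n^{-3/8})$, by a modification of $M$-estimation arguments. The second, which is the main theorem, uses this rate to conclude that
$$
\Pr\{\operatorname{supp}(\tilde\beta)=m_0\}\to1. \tag{3}
$$
Su et al. (2018) later treated generalized linear models. They let $a$ depend on $n$, at a rate stated as $a_n=O(n)$, and obtained a local minimizer with the oracle property by the method of Fan and Li (2001). That result does not address the global minimizer. Other approximations to the number of nonzero coefficients appear in Dicker, Huang, and Lin (2013), O'Neill and Burke (2023), and McInerney (2026).

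The closest theory for global minimizers concerns the bridge penalty $\lambda_n\sum_j|\beta_j|^q$ with $0<q<1$. Knight and Fu (2000) showed that the bridge estimator has the same limit law as least squares when $\lambda_n=o(n^{q/2})$. Huang, Horowitz, and Ma (2008) proved selection consistency under conditions that, for fixed $p$, require $\lambda_n/n^{q/2}\to\infty$ and $\lambda_n=o(\sqrt n)$; see also Radchenko (2008, sec. 5). Near zero, $\rho(b)$ behaves like $a^{1/3}|b|^{2/3}$. These results therefore suggest that (3) depends on whether $a^{1/3}\log n$ outgrows $n^{1/3}$. They do not directly cover (2), whose loss is logarithmic and whose penalty is bounded and changes shape with $a$.

In this article, we confirm that suggestion by a direct argument. **The main theorem of Su (2015) is false as stated, and we prove a corrected version.** When $\beta_0$ is interior to $\mathcal B$ and has a zero component, (3) holds exactly when $a_n(\log n)^3/n\to\infty$. Neither the growth condition nor the interior condition can simply be dropped. The estimation theorem needs neither condition, and we prove it with the rate $n^{-1/2}$.

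The proofs compare $\tilde\beta$ with three points: the true vector, $\tilde\beta$ with one coordinate set to zero, and the least-squares estimator. The first comparison is the familiar "basic inequality" (see Bühlmann and van de Geer 2011, chap. 6). Obtaining a rate and then zeroing the inactive coordinates follows Fan and Li (2001), Huang, Horowitz, and Ma (2008), and Radchenko (2008). The simplification here comes from an explicit formula for the inverse of $\rho$, which gives bounds that do not depend on $a$. We need no preliminary consistency proof, empirical process theory, argmin theorem, derivative of the penalty, or separate analysis of underfitted models.

Section 2 gives the two tools. Section 3 states the theorems, Section 4 presents two counterexamples, and Section 5 discusses the consequences. The theorems are proved in the Appendix.

## 2. SUBTLE UPROOTING

From now on, $a=a_n$ is any deterministic positive sequence, possibly constant. We suppress the dependence of $\rho$ on $n$. For $n>p$, the vector $\mathbf y$ lies outside the column space of $\mathbf X$ almost surely. Hence $Q_n$ is continuous and attains its minimum on $\mathcal B$. We let $\tilde\beta$ be any measurable choice of minimizer.

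### 2.1 The Penalty Function $\rho(\cdot)$

Although $\rho$ is defined implicitly, its inverse on $[0,\infty)$ is elementary.

**Proposition 1.** For every $a>0$ and all real $b,c,t$, the following hold.

(i) $ab^2=\rho(b)^2\operatorname{artanh}\rho(b)$. In particular, $\rho(b)^3\le ab^2$, and $ab^2\le2\rho(b)^3$ whenever $\rho(b)\le1/2$.

(ii) $\min(1,|t|)\,\rho(b)\le\rho(tb)\le\max(1,|t|)\,\rho(b)$.

(iii) $\rho(c)-\rho(b)\le|c-b|/|c|$ if $c\ne0$.

**Proof.** Write $b=\gamma r$ with $r=\rho(b)=\tanh(a\gamma^2)$. Then $ab^2=r^2a\gamma^2=r^2\operatorname{artanh}r$. The bounds in (i) follow because $\operatorname{artanh}r\ge r$ on $[0,1)$ and $\operatorname{artanh}r\le2r$ on $[0,1/2]$.

The identity shows that $\rho$ is even and increases with $|b|$. It also shows that
$$
\rho(b)/|b|=\{a/\operatorname{artanh}\rho(b)\}^{1/2},\qquad b\ne0, \tag{4}
$$
decreases with $|b|$. These two monotonicity properties give (ii). Finally, (ii) and $\rho\le1$ give
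$$
\rho(c)-\rho(b)\le\rho(c)\{1-\min(1,|b/c|)\}\le|c-b|/|c|.\qquad\square
$$

The two monotonicity properties are standard hypotheses on nonconvex penalties; see, for example, Loh and Wainwright (2015).

### 2.2 A Comparison Inequality

Put $\mathbf G=\mathbf X^T\mathbf X/n$ and $\mathbf z=\mathbf X^T\varepsilon/\sqrt n$. Let $\kappa_n$ and $\kappa>0$ be the smallest eigenvalues of $\mathbf G$ and $\Sigma$. The law of large numbers and the central limit theorem give
$$
\mathbf G\xrightarrow{p}\Sigma,\qquad \kappa_n\xrightarrow{p}\kappa,\qquad \|\varepsilon\|^2/n\xrightarrow{p}\sigma^2,\qquad \mathbf z\xrightarrow{d}\mathcal N(0,\sigma^2\Sigma). \tag{5}
$$
Expanding the square gives, for every $\mathbf h\in\mathbb R^p$,
$$
R(\beta_0+\mathbf h/\sqrt n)=\|\varepsilon\|^2-2\mathbf z^T\mathbf h+\mathbf h^T\mathbf G\mathbf h. \tag{6}
$$

Because the penalty is bounded, the logarithm in (2) can be removed before anything is known about $\tilde\beta$.

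**Proposition 2.** Let $\mathbf b=\mathbf b_n$ be random vectors with $\mathbf b\xrightarrow{p}\beta_0$. There are positive random variables $s_n\xrightarrow{p}\sigma^2$ such that, whenever $\mathbf b\in\mathcal B$,
$$
R(\tilde\beta)-R(\mathbf b)\le s_n(\log n)\{\operatorname{pen}(\mathbf b)-\operatorname{pen}(\tilde\beta)\}. \tag{7}
$$

**Proof.** Let $d=n^{-1}(\log n)\{\operatorname{pen}(\mathbf b)-\operatorname{pen}(\tilde\beta)\}$. The inequality $Q_n(\tilde\beta)\le Q_n(\mathbf b)$ says that $R(\tilde\beta)\le e^dR(\mathbf b)$. This is (7) with
$$
s_n=\frac{R(\mathbf b)}n\cdot\frac{e^d-1}{d},
$$
where the second factor is read as 1 at $d=0$. The first factor tends to $\sigma^2$ in probability by (5) and (6). The second tends to 1 because $|d|\le p(\log n)/n$. $\square$

## 3. SELECTION CONSISTENCY

We work under model (1) and distinguish two conditions on the parameter set.

(C1) $\mathcal B$ is compact and contains $\beta_0$.

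(C2) $\beta_0$ is an interior point of $\mathcal B$.

Condition (C1) is Su's (D1), with the membership of $\beta_0$ made explicit. Su's (D2) and (D3) concern nonsingularity of $\mathbf X^T\mathbf X$ and convergence of sample moments. We do not impose them separately, since (5) supplies what is needed.

Our first theorem contains both parts of Theorem 1 of Su (2015).

**Theorem 1.** Under (1) and (C1), for every positive sequence $a_n$,
$$
\sqrt n\,\|\tilde\beta-\beta_0\|=O_p(1).
$$
In particular, $\Pr\{\operatorname{supp}(\tilde\beta)\supseteq m_0\}\to1$.

Thus the probability of underfitting vanishes, and (3) holds if $\beta_0$ has no zero component. The next theorem treats sparse $\beta_0$. Let $\hat\beta$ be the least-squares estimator in the full model, and put
$$
A_n=a_n(\log n)^3/n.
$$

**Theorem 2.** Assume (1), (C1), and (C2), and suppose that $\beta_0$ has at least one zero component.

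(i) $\Pr\{\operatorname{supp}(\tilde\beta)=m_0\}\to1$ if and only if $A_n\to\infty$.

(ii) If $A_n\to0$, as happens for every constant $a>0$, then $\sqrt n(\tilde\beta-\hat\beta)\xrightarrow{p}0$ and
$$
\Pr\{\operatorname{supp}(\tilde\beta)=\{1,\ldots,p\}\}\to1.
$$

Two weaker forms of (3) remain valid for constant $a$.

**Corollary 1.** Assume (1) and (C1), and let $a_n$ be any positive sequence.

(i) Suppose that $\sqrt n\,\delta_n\to\infty$ and $\limsup_n\delta_n<|\beta_{0j}|$ for all $j\in m_0$. Then $\{j:|\tilde\beta_j|>\delta_n\}=m_0$ with probability tending to one.

(ii) If (C2) also holds, then with probability tending to one $Q_n$ has a local minimizer with support $m_0$.

## 4. COUNTEREXAMPLES

### 4.1 Example 1: Constant $a$

The failure of the original theorem can be checked independently of Theorems 1 and 2. Take $p=1$, $x_i\sim\mathcal N(0,1)$, $\beta_0=0$, $\mathcal B=[-1,1]$, and any constant $a>0$. Su's regularity conditions hold. The additional hypothesis in Su's Theorem 2 concerns underfitted models, and here there are none.

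With probability tending to one, $\hat\beta\in\mathcal B$. On that event, $\tilde\beta=0$ requires $Q_n(0)\le Q_n(\hat\beta)$. Using $1-1/x\le\log x$ and Proposition 1(i), we then have
$$
n\,\frac{R(0)-R(\hat\beta)}{R(0)}\le n\log\frac{R(0)}{R(\hat\beta)}\le(\log n)(a\hat\beta^2)^{1/3}.
$$
The left side equals $(z^2/G)/(\|\varepsilon\|^2/n)$ and converges in law to $\chi_1^2$. The right side is $O_p(n^{-1/3}\log n)=o_p(1)$. Hence the probability of correct selection tends to zero.

### 4.2 Example 2: A Parameter Set Without Interior

No choice of $a_n$ yields (3) for all compact parameter sets. Given any positive sequence $a_n$, take $p=2$, $\mathbf x_i\sim\mathcal N(0,\mathbf I)$, $\beta_0=(1,0)^T$, and
$$
\mathcal B=\{\beta_0\}\cup\{\mathbf b_k:k\ge1\},\qquad \mathbf b_k=\left(1+\frac1{\sqrt k},\ \frac1{k\sqrt{1+a_k}}\right)^T.
$$
This set is compact, and selection is correct only when $\tilde\beta=\beta_0$.

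Parts (iii) and (i) of Proposition 1 give $\operatorname{pen}(\mathbf b_n)-\operatorname{pen}(\beta_0)\le n^{-1/2}+n^{-2/3}$. By (6), $R(\beta_0)-R(\mathbf b_n)=2z_1-1+o_p(1)$. On the event $\tilde\beta=\beta_0$, inequality (7) therefore forces $2z_1-1\le o_p(1)$. It follows that
$$
\limsup_n\Pr(\tilde\beta=\beta_0)\le\Pr\{\mathcal N(0,\sigma^2)\le1/2\}<1.
$$

## 5. DISCUSSION

An inactive predictor can improve $n\log R$ by an amount of order one with a coefficient of order $n^{-1/2}$. BIC charges $\log n$ for such a coefficient, whereas subtle uprooting charges an amount of order
$$
\tau_n=(\log n)\,\rho(n^{-1/2}). \tag{8}
$$
In the setting of Theorem 2, selection is consistent exactly when this charge diverges. The choice $a_n=n$ suffices.

For constant $a$ the charge vanishes, but slowly. With Su's recommended $a=50$, it is about $3.0$ at $n=300$ and about $0.5$ at $n=10^6$. Our results are therefore compatible with the good performance that Su reported at moderate sample sizes. Those experiments also rounded the estimates, which is a form of the thresholding in Corollary 1(i).

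Nor do our results contradict the existence of a sparse local minimizer in Su et al. (2018). By Corollary 1(ii), one exists under (C1) and (C2), with probability tending to one, even for constant $a$. By Theorem 2(ii), however, the probability that it is a global minimizer then tends to zero.

## APPENDIX: PROOFS

Throughout, $\mathbf u=\sqrt n(\tilde\beta-\beta_0)$. The sequence $s_n$ may differ between applications of (7).

**Proof of Theorem 1.** Take $\mathbf b=\beta_0$ in (7), and let $L=\sum_{j\in m_0}1/|\beta_{0j}|$. Coordinates outside $m_0$ contribute nonpositive terms to $\operatorname{pen}(\beta_0)-\operatorname{pen}(\tilde\beta)$. Proposition 1(iii) therefore bounds this difference by $L\|\mathbf u\|/\sqrt n$. By (6) and (7),
$$
\kappa_n\|\mathbf u\|^2\le\mathbf u^T\mathbf G\mathbf u\le\left(2\|\mathbf z\|+s_nL\frac{\log n}{\sqrt n}\right)\|\mathbf u\|.
$$
Now (5) gives $\|\mathbf u\|=O_p(1)$. For $j\in m_0$, it follows that $\tilde\beta_j\xrightarrow{p}\beta_{0j}\ne0$, which proves the last assertion. $\square$

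**Proof of Theorem 2.** Define $\tau_n$ by (8). Proposition 1(i) gives
$$
\min\{(A_n/2)^{1/3},\ (\log n)/2\}\le\tau_n\le A_n^{1/3}.
$$
Thus $\tau_n\to\infty$ if and only if $A_n\to\infty$, and $A_n\to0$ implies $\tau_n\to0$. Proposition 1(ii) gives
$$
\tau_n\min(1,|t|)\le(\log n)\,\rho(t/\sqrt n)\le\tau_n\max(1,|t|). \tag{9}
$$

*Sufficiency in (i).* Fix $j\notin m_0$, and let $\mathbf b$ be $\tilde\beta$ with its $j$th coordinate set to zero. By Theorem 1, $\mathbf b\xrightarrow{p}\beta_0$, so (C2) gives $\mathbf b\in\mathcal B$ with probability tending to one. On that event, (9), (7), and (6), in this order, yield
$$
s_n\tau_n\min(1,|u_j|)\le R(\mathbf b)-R(\tilde\beta)=u_j\{G_{jj}u_j-2(\mathbf G\mathbf u-\mathbf z)_j\}.
$$
If $u_j\ne0$, division gives
$$
\tau_n\le s_n^{-1}\max(1,|u_j|)\,\bigl|G_{jj}u_j-2(\mathbf G\mathbf u-\mathbf z)_j\bigr|.
$$
The right side is $O_p(1)$. Hence $\tau_n\to\infty$ implies $\Pr(\tilde\beta_j\ne0)\to0$ for each $j\notin m_0$. Together with Theorem 1, this proves (3).

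*Comparison with least squares.* The remaining assertions use $\mathbf b=\hat\beta$. With probability tending to one, $\mathbf G$ is invertible and $\mathbf v=\sqrt n(\hat\beta-\beta_0)$ equals $\mathbf G^{-1}\mathbf z$. Thus $\mathbf v\xrightarrow{d}\mathcal N(0,\sigma^2\Sigma^{-1})$, and $\Pr(\hat\beta\in\mathcal B)\to1$ by (C2). By (6),
$$
R(\tilde\beta)-R(\hat\beta)=(\mathbf u-\mathbf v)^T\mathbf G(\mathbf u-\mathbf v).
$$
For $j\in m_0$, Proposition 1(iii) and Theorem 1 give
$$
(\log n)\{\rho(\hat\beta_j)-\rho(\tilde\beta_j)\}\le\frac{\log n}{\sqrt n}\cdot\frac{|u_j-v_j|}{|\hat\beta_j|}=o_p(1).
$$
For $j\notin m_0$, (9) bounds the left side by $\tau_n(1+V)$, where $V=\max_{j\notin m_0}|v_j|$. Hence (7) gives, with probability tending to one,
$$
\kappa_n\|\mathbf u-\mathbf v\|^2\le p\,s_n\tau_n(1+V)+o_p(1). \tag{10}
$$

*Part (ii).* If $\tau_n\to0$, then (10) gives $\mathbf u-\mathbf v\xrightarrow{p}0$. For $j\notin m_0$, the variable $\sqrt n\,\tilde\beta_j=u_j$ therefore has a nondegenerate normal limit, so $\Pr(\tilde\beta_j=0)\to0$. Theorem 1 gives the same conclusion for $j\in m_0$.

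*Necessity in (i).* If $\tau_n\not\to\infty$, pass to a subsequence on which $\tau_n$ is bounded. By (10), there is a constant $K>0$ such that $\|\mathbf u-\mathbf v\|^2\le K(1+V)$ with probability tending to one. Correct selection makes $u_j=0$ for all $j\notin m_0$, and so $V\le\|\mathbf u-\mathbf v\|$. These inequalities together give $V^2\le K(1+V)$, and hence $V\le K+1$. Along the subsequence, for any $j\notin m_0$,
$$
\limsup\Pr\{\operatorname{supp}(\tilde\beta)=m_0\}\le\lim\Pr(|v_j|\le K+1)<1,
$$
because $v_j$ has a nondegenerate normal limit. $\square$

**Proof of Corollary 1.** By Theorem 1, $|\tilde\beta_j|/\delta_n\xrightarrow{p}0$ for $j\notin m_0$, and $|\tilde\beta_j|\xrightarrow{p}|\beta_{0j}|$ for $j\in m_0$. This proves (i).

For (ii), let $\beta^*$ minimize $Q_n$ over the compact set $\mathcal B_0=\{\beta\in\mathcal B:\operatorname{supp}(\beta)\subseteq m_0\}$. Theorem 1 applies with $\mathcal B_0$ in place of $\mathcal B$. With probability tending to one, $\beta^*$ therefore has support $m_0$ and is interior to $\mathcal B$. Fix a sample in this event.

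For $\beta$ near $\beta^*$, let $\beta^\circ\in\mathcal B_0$ be obtained by setting the coordinates outside $m_0$ to zero. The function $\log R$ is Lipschitz near $\beta^*$, while (4) shows that $\rho(b)/|b|\to\infty$ as $b\to0$. Hence $Q_n(\beta)\ge Q_n(\beta^\circ)\ge Q_n(\beta^*)$ for all $\beta$ sufficiently close to $\beta^*$. $\square$
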